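# Poisson statistics in basis-invariant ensembles with almost independent matrix elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basis-invariant random-matrix ensemble can leave Wigner–Dyson statistics only by giving up the independence of its matrix elements. We measure the loss by the number $j$ of rows and columns that must be deleted from an $N\times N$ matrix to make the rest close, in total variation, to the Gaussian ensemble. In each of the three symmetry classes, and whenever $j/\log N\to\infty$, we construct an invariant ensemble for which this distance decays faster than any power of $N$, while the energy-averaged local statistics are those of a prescribed stationary ergodic point process of unit density. Conversely, if the number variance of the process is finite but not $O(\log L)$, the distance tends to one for every invariant ensemble with these statistics when $j=O(\log N)$. The threshold for Poisson statistics is therefore exactly of order $\log N$.

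*Keywords*: Random-matrix theory, Basis invariance, Mixed systems, Principal submatrices, Total variation.

## 1. Introduction

The levels of a chaotic quantum system are expected to fluctuate like those of a Gaussian random matrix [1], and the levels of a generic integrable system like a Poisson process [2]. By a theorem of Porter and Rosenzweig, the Gaussian ensembles are singled out by two properties, basis invariance and independence of the matrix elements [3]. A model of regular or mixed dynamics must give up one of them. Most models, beginning with [4], give up invariance.

Abul-Magd [5] took the other route and averaged the Gaussian ensemble over its variance. This superstatistical ensemble is invariant, and its elements are dependent. In his examples the spacing distribution stops midway to the Poisson law, and he doubted that an invariant ensemble could model a nearly integrable system. Each superstatistical sample is a rescaled Gaussian matrix [6], so independence is lost throughout the matrix while the ratios of spacings do not change at all.

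Invariance alone does not restrict the spectrum, since any diagonal matrix can be rotated at random. Natural invariant models with intermediate statistics are also known [7]. The question left by [5] is therefore quantitative: how much independence has to be given up? The closest earlier result is that of Meckes and Meckes [8]. They showed that, for typical prescribed spectra, any $o(\sqrt N)$ elements are jointly almost Gaussian in the Wasserstein distance. Chen and Li [9] proved closeness in total variation for orthogonally invariant ensembles that low-degree polynomials cannot distinguish from the Gaussian one, but only after noise is added to all the elements. In the unitary class, Metcalfe [10] showed that deleting a fixed fraction of the rows and columns produces the sine kernel in the bulk.

Here we show that an invariant ensemble can have Poisson statistics while every principal submatrix of size $N-j$, with $j/\log N\to\infty$, is asymptotically indistinguishable by any test from a matrix of independent Gaussian elements. We also show that $j=O(\log N)$ never suffices. The construction rearranges the Gaussian levels in short windows while keeping many of their power sums fixed. Moment matching is a classical way to defeat statistical tests [11], and a related idea for point processes appears in [12]. The main work is to prove that it controls a nearly full submatrix in total variation. The lower bound extrapolates a polynomial in the number of deleted rows, in the spirit of the polynomial method of [13].

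## 2. Basis invariance versus independence

Let $H$ be a self-adjoint $N\times N$ matrix with real, complex or quaternion elements, corresponding to $\beta=1,2,4$. An ensemble is *invariant* if its law is unchanged by orthogonal, unitary or symplectic conjugation, respectively. The Gaussian ensemble has independent elements and density

$$P^{(G)}(H)\propto\exp\left(-\frac{\beta}{4N}\operatorname{tr}H^2\right).\tag{1}$$

Its asymptotic level density is $\rho(E)=(2\pi)^{-1}\sqrt{4-E^2/N^2}$, so bulk spacings are of order one. We unfold with $\mathcal N(E)=\int_{-\infty}^E\rho$.

Let $\xi$ be a stationary ergodic point process of unit density. A sequence of ensembles with levels $x_1,\dots,x_N$ has *local statistics* $\xi$ if

$$\frac1N\int_{aN}^{bN}\exp\Big(-\sum_i f(\mathcal N(x_i)-v)\Big)dv\ \longrightarrow\ (b-a)\,\mathbb E\exp\Big(-\sum_{p\in\xi}f(p)\Big)\tag{2}$$

in probability, for all $0\le a<b\le1$ and all Lipschitz $f\ge0$ of compact support. The number variance $\Sigma^2(L)$ is the variance of the number of points of $\xi$ in $[0,L]$.

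Let $H^{(j)}$ be $H$ with its last $j$ rows and columns deleted. For an invariant ensemble it does not matter which ones are deleted. Let $\Delta_N(j)\in[0,1]$ be the total-variation distance between the laws of $H^{(j)}$ in the given ensemble and in the ensemble (1). It is non-increasing in $j$.

**Theorem.** *Let $\beta\in\{1,2,4\}$, let $\xi$ be a stationary ergodic point process of unit density, and let $j=j_N<N$.*

*(A) If $j/\log N\to\infty$, there are invariant ensembles with local statistics $\xi$ such that $\Delta_N(j)=O(N^{-m})$ for every $m$.*

*(B) Suppose that $\Sigma^2(L)$ is finite but is not $O(\log L)$ as $L\to\infty$. If $j=O(\log N)$, then $\Delta_N(j)\to1$ for every sequence of invariant ensembles with local statistics $\xi$.*

Both parts apply to the Poisson and semi-Poisson processes, and to the Berry–Robnik superposition [14] with any positive regular fraction. Part (A) is proved in Sections 3 and 4, and part (B) in Section 5.

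To treat the three classes together, we identify a matrix with its real form, which is $\beta$ times larger. The adjoint $*$ is then transposition, $\det$ is the determinant of the real form, and $\operatorname{tr}$ is $1/\beta$ times its trace. We allow complex linear combinations of real forms, and extend $*$ and $\operatorname{tr}$ to them *linearly*. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants $C,c>0$ are absolute unless a subscript indicates otherwise.

We use four known facts. Write $s_x(z)=\sum_i(x_i-z)^{-1}$.

First, the Gaussian levels obey the local law of Bourgade, Mody and Pain [15, Theorem 1.1 and Remark 1.3]:

$$\mathbb E\,|s_x(z)-m_{\rm sc}(z/N)|^q\le\big(C\sqrt q/\operatorname{Im}z\big)^q\tag{3}$$

for $q\ge1$, $|\operatorname{Re}z|\le2N$ and $0<\operatorname{Im}z\le cN$. Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law. Its modulus is at most one, and equals one on $[-2,2]$. In particular, a deviation larger than $1/20$ has probability at most $Ce^{-c(\operatorname{Im}z)^2}$.

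Second, if $x$ and $y$ are the spectra of $H$ and $H^{(t)}$, interlacing gives

$$|s_x(z)-s_y(z)|\le\pi t/\operatorname{Im}z.\tag{4}$$

Third, let $G$ be a $t\times N$ matrix of independent standard Gaussians of the given class. Its kernel is a uniformly distributed subspace of codimension $t$. Hence, in an invariant ensemble and given $x$, the spectrum of $H^{(t)}$ is distributed as that of the compression of $\operatorname{diag}(x)$ to $\ker G$. By Jacobi's identity for complementary minors, the spectrum $y$ of the compression of any $H$ to $\ker G$ satisfies

$$\prod_a(z-y_a)^\beta=\frac{\det(z-H)\,\det[G(z-H)^{-1}G^*]}{\det GG^*}.\tag{5}$$

Fourth, if $D$ is real and diagonal and $v>0$, Bernstein's inequality and a net of the unit sphere [16] give

$$\|GDG^*-(\operatorname{tr}D)I\|\le C\big(\|D\|_2\sqrt{t+v}+\|D\|(t+v)\big)\tag{6}$$

with probability at least $1-2e^{-v}$.

## 3. Spectra with equal power sums

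Let $\mu_x$ be the law of the spectrum of $H^{(j)}$ given the spectrum $x$ of $H$. This section shows that $\mu_x$ hardly changes when nearby levels move with their first power sums fixed.

**Proposition.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $h=j/12$ and $2\le r<n\le\varepsilon^2j$, and suppose that $|s_x(ih)|\le3$. Let $x'$ be obtained from $x$ by moving $n$ levels along a $C^1$ path $u$ in $[-b,b]^n$, where $b\le\varepsilon h/2$. Suppose that along the path $u$ has at least $r$ distinct entries and $\sum_iu_i^q$ is constant for $q=1,\dots,r$. Then*

$$d_{\rm TV}(\mu_x,\mu_{x'})\le Ce^{-\varepsilon^2j}+\Lambda\,(C\varepsilon b/r)^r,\qquad\Lambda=\int\sum_i|\dot u_i|.\tag{7}$$

We replace the moving levels by a real symmetric $n\times n$ block $U$, and compensate a change of $U$ by a change of the random subspace. The Jacobian of this change is a slowly varying analytic function of $U$. Derivatives in the off-diagonal elements of $U$ then give (7).

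### *3.1. An isospectral flow*

In this subsection and the next, energies are measured in units of $h$. Call a non-moving level *near* if $|x_l|<1$, and *far* otherwise. Let $D=\operatorname{diag}(1/x_l)$, taken over the far levels, and let $\tau_p=\operatorname{tr}D^{p+1}$.

The hypothesis on $s_x$ bounds both $\sum(1+x_l^2)^{-1}$ and $|\sum x_l/(1+x_l^2)|$ by $j/4$, the sums being over all levels. Since $|x^{-1}\mathbf 1_{|x|\ge1}-x/(1+x^2)|\le(1+x^2)^{-1}$, we obtain

$$\#\{\text{near levels}\}\le j/2,\qquad\|D\|\le1,\qquad|\tau_p|\le j/2\quad(p\ge0).\tag{8}$$

Let $G$ be a $j\times N$ Gaussian matrix with elements of variance $1/j$. Let $y(U,G)$ be the spectrum of the compression of $U\oplus\operatorname{diag}(x_l)$ to $\ker G$. Denote by $\Gamma$ the $n$ columns of $G$ belonging to $U$, by $g_l$ the column belonging to $x_l$, and by $\Psi$ the matrix of far columns.

The near columns will stay fixed. Let $P$ be the projection onto their orthogonal complement, and let $\alpha=\operatorname{tr}P/j\in[1/2,1]$. Put

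$$A=\Gamma^*P\Gamma,\qquad Y=P\Gamma A^{-1},\qquad K_p=\Psi D^{p+1}\Psi^*.$$

Then $Y^*\Gamma=I$, and $Y^*g_l=0$ for near levels. For $\|U\|<\varepsilon$ and $0\le t\le1$, consider the flow

$$\dot\Psi=\frac12\sum_{p\ge0}t^p\,\Gamma U^{p+1}Y^*\Psi D^{p+1},\qquad\dot\Gamma=-\frac12\sum_{p\ge0}t^pK_pYU^{p+1}.\tag{9}$$

We claim that $GG^*$ and $y(tU,G)$ are constant along it. With $R_l=(x_l-tU)^{-1}$, Eq. (9) reads

$$\dot g_l=\tfrac12\Gamma R_lUY^*g_l\quad(l\text{ far}),\qquad\dot\Gamma^*=-\tfrac12\sum_{l\ \rm far}R_lUY^*g_lg_l^*.$$

For large real $z$, set

$$R=(z-tU)^{-1},\qquad K(z)=\Gamma R\Gamma^*+\sum_l\frac{g_lg_l^*}{z-x_l},\qquad Z=\tfrac12\Gamma RUY^*.$$

The identity $R/(z-x_l)=R_l/(z-x_l)-RR_l$ gives

$$ZK=\tfrac12\Gamma RUR\Gamma^*+\sum_{l\ \rm far}\frac{\dot g_lg_l^*}{z-x_l}+\Gamma R\dot\Gamma^*.$$

Since $\dot R=RUR$, it follows that $\dot K=ZK+KZ^*$. Thus $\dot K=O(z^{-2})$, and so $GG^*$ is constant. Moreover,

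$$\frac d{dt}\log\det K=\beta\operatorname{tr}(RU)=-\frac d{dt}\log\det(z-tU).$$

The claim now follows from (5).

### *3.2. The Jacobian*

For $B\ge1$, let $\mathcal G(B)$ be the set on which

$$\|\Gamma\|,\ \|\Psi D\|,\ \|K_0\|\le B,\qquad\|A-\alpha I\|\le B\varepsilon,\qquad|\operatorname{tr}(K_pP)-\alpha\tau_p|\le B\varepsilon(p+1)j\ \ \text{for all }p\ge0.\tag{10}$$

For some absolute $B_0$, the set $\mathcal G(B_0)$ has probability at least $1-Ce^{-\varepsilon^2j}$. To see this, condition on $P$ and use (6) and (8) three times:

- for $K_0$ and $K_1=\Psi D(\Psi D)^*$, with $t=v=j$;
- for $\Gamma^*\Gamma$ and $A$, with $t=n$ and $v=\varepsilon^2j$;
- for the scalar quadratic form $\operatorname{tr}(K_pP)$, with $t=1$ and $v=(p+1)j$.

We now allow $U$ to be complex symmetric, with $\|U\|<\varepsilon$. On $\mathcal G(B)$, every $K_p$ has norm at most $B^2$. Replacing $\Psi$ by $\Psi+X$ changes $K_p$ by

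$$XD^p(\Psi D)^*+(\Psi D)D^pX^*+XD^{p+1}X^*.\tag{11}$$

Hence, for $\varepsilon$ small in terms of $B$, the right-hand sides of (9) have norm $O_B(\varepsilon)$ in an operator-norm neighborhood of $\mathcal G(B)$ of radius $c_B$. A solution through a point of $\mathcal G(B)$ therefore exists on $[0,1]$ and is holomorphic in $U$. It moves by $O_B(\varepsilon)$, and it satisfies (10) with a larger constant $C_B$.

Running the flow backwards, we find an absolute $B_1$ such that, for every real $U$, the time-one image of $\mathcal G=\mathcal G(B_1)$ contains $\mathcal G(B_0)$. From now on all trajectories start in $\mathcal G$.

To compute the divergence of (9), note that

$$\delta Y=P'\,\delta\Gamma\,A^{-1}-Y\,\delta\Gamma^*\,Y,\qquad P'=P-Y\Gamma^*P.$$

The real-linear map $X\mapsto SXT$ has trace $\beta\operatorname{tr}S\operatorname{tr}T$, provided in the complex case that $S$ or $T$ has a real trace, as happens here. The map $X\mapsto SX^*T$ has trace $(2-\beta)\operatorname{tr}(S^*T)$. The logarithm of the Jacobian of the time-one map is therefore

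$$\ell(U,G)=\frac12\sum_{p\ge0}\int_0^1t^p\operatorname{tr}(M_pU^{p+1})\,dt,\tag{12}$$

where, along the trajectory,

$$M_p=\beta\tau_pI-\beta\operatorname{tr}(K_pP')A^{-1}+(2-\beta)Y^*K_pY.$$

Equation (12) extends $\ell$ holomorphically to complex $U$. By (10), we have $A^{-1}=\alpha^{-1}I+O(\varepsilon)$ and $\operatorname{tr}(K_pP')=\alpha\tau_p+O(\varepsilon(p+1)j+n)$. The leading terms of $M_p$ cancel, and

$$\|M_p\|\le C\varepsilon(p+1)j.\tag{13}$$

Next compare two values $U,U'$ with the same initial $G$. Each term of (9) is a product of factors bounded in operator norm. Each factor is Lipschitz in trace norm, by (11) and the resolvent identity for $A^{-1}$. The powers of $U$ make the sum over $p$ converge. By Gronwall's inequality, the two trajectories differ by at most $C\|U-U'\|_1$ in trace norm.

Since $|\operatorname{tr}(K_pP')|\le Cj$ and $\|A^{-1}\|_1\le Cn\le Cj$, the two matrices $M_p$ differ by at most $Cj\|U-U'\|_1$ in trace norm. Together with (12) and (13), this gives

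$$|\ell(U,G)-\ell(U',G)|\le Cj\sum_{p\ge0}(p+1)^2\varepsilon^{p+1}\|U-U'\|_1\le C\varepsilon j\,\|U-U'\|_1.$$

We return to the original energy units. By duality of the trace and operator norms,

$$\|\nabla_U\ell(U,G)\|\le C\varepsilon\qquad\text{for }G\in\mathcal G,\ \ \|U\|<\varepsilon h.\tag{14}$$

For a measurable function $0\le\varphi\le1$ of the spectrum, define the holomorphic function

$$w(U)=\mathbb E\big[\varphi(y(0,G))\,e^{\ell(U,G)}\,\mathbf 1_{\mathcal G}\big].$$

For real $U$, the flow preserves the spectrum and the Gaussian density, which depends only on $\operatorname{tr}GG^*$. So $w(U)$ is the expectation of $\varphi(y(U,G))$ restricted to the image of $\mathcal G$. Consequently, for real $U$,

$$|w(U)-\mathbb E\varphi(y(U,G))|\le Ce^{-\varepsilon^2j},\qquad\mathbb E\big[e^{\ell(U,G)}\mathbf 1_{\mathcal G}\big]\le1.\tag{15}$$

Finally, $w(OUO^T)=w(U)$ for every real orthogonal $O$. Indeed, the substitution $\Gamma\mapsto\Gamma O^T$ preserves the Gaussian law, the set $\mathcal G$ and $y(0,G)$, and it intertwines the two flows.

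### *3.3. Derivatives along cycles*

For a symmetric $k\times k$ matrix $X$ with $k\ge3$, let

$$Q(X)=\sum_\sigma\prod_{a=1}^kX_{a\sigma(a)},$$

where $\sigma$ runs over the $(k-1)!$ cyclic permutations of length $k$. Each term is a product over $k$ distinct pairs $e=\{a,b\}$. If $\Theta=\operatorname{diag}(\theta_a)$, then $kQ(X)$ is the coefficient of $\theta_1\cdots\theta_k$ in the ordinary trace of $(\Theta X)^k$. Integrating over $|\theta_a|=1$ gives

$$|Q(X)|\le\|X\|^k.\tag{16}$$

**Lemma.** *Identify $z=(z_e)$ with a complex symmetric $k\times k$ matrix with zero diagonal. Let $\ell$ be holomorphic for $\|z\|<R$, and suppose that the matrix $\partial\ell=(\partial\ell/\partial z_e)$ has norm at most $\kappa$ there. Then*

$$|Q(\partial)e^{\ell}(0)|\le\big[C(\kappa+k/R)\big]^k\,|e^{\ell(0)}|.$$

*Proof.* We may take $\ell(0)=0$. Then $\ell(z)=\sum_ez_eF_e(z)$, where $F(z)=\int_0^1\partial\ell(tz)\,dt$ has norm at most $\kappa$. For a set $T$ of pairs, expanding the exponential gives

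$$\partial^Te^\ell(0)=\sum_{S\subset T}\partial^S\Big(\prod_{e\in T\setminus S}F_e\Big)(0).$$

Let $Z_e$ be independent standard complex Gaussians. For holomorphic $f$, the derivative $\partial^Sf(0)$ is the expectation of the constant term, in $\lambda$, of $f(\lambda Z)\prod_{e\in S}(\bar Z_e/\lambda)$. Summing over $S$ and over the cycles $T$, we get

$$Q(\partial)e^\ell(0)=\mathbb E\oint Q\big(\bar Z/\lambda+F(\lambda Z)\big)\frac{d\lambda}{2\pi i\lambda}.$$

For each $Z$, choose the contour $|\lambda|=R/(2\|Z\|)$. By (16), the result is bounded by $\mathbb E(2\|Z\|^2/R+\kappa)^k$. The standard bound $\mathbb E\|Z\|^{2k}\le(Ck)^k$ completes the proof. ∎

### *3.4. Proof of the Proposition*

Put $W(u)=w(\operatorname{diag}u)$, and let $u\in[-b,b]^n$ have distinct entries. Choose any $k=r+1$ indices, and perturb $\operatorname{diag}u$ by variables $z_e$ on the edges of a cycle through them. Modulo the squares $z_e^2$, the characteristic polynomial of the $k\times k$ block is $\prod_a(\lambda-u_a)-2\prod_ez_e$. Modulo the same squares, its eigenvalues are

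$$u_a+\frac{2\prod_ez_e}{\prod_{l\ne a}(u_a-u_l)}.$$

Since $w$ depends only on the eigenvalues, every cycle gives the same derivative, and

$$Q(\partial)w(\operatorname{diag}u)=2\,r!\sum_a\frac{\partial_aW(u)}{\prod_{l\ne a}(u_a-u_l)}.\tag{17}$$

Here $a$ and $l$ run over the chosen indices.

Apply the Lemma under the expectation that defines $w$, with $R=\varepsilon h/2$. We have $\kappa\le C\varepsilon$ by (14), and $k/R\le24\varepsilon$. By the second inequality in (15), the left-hand side of (17) is at most $(C\varepsilon)^{r+1}$ in modulus. Thus every divided difference of order $r$ of the data $(u_i,\partial_iW)$ is at most $(C\varepsilon)^{r+1}/r!$.

Let $\pi_u$ be the polynomial of degree less than $r$ that interpolates these data at $r$ of the points. Newton's remainder formula gives

$$|\partial_iW(u)-\pi_u(u_i)|\le(2b)^r(C\varepsilon)^{r+1}/r!\le(C\varepsilon b/r)^r\qquad\text{for all }i.$$

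By continuity, this remains true when only the $r$ interpolation nodes are distinct. Along the path the power sums are constant, so $\sum_i\dot u_i\pi_u(u_i)=0$. Hence $W$ changes by at most $\Lambda(C\varepsilon b/r)^r$. Using (15) at both ends and taking the supremum over $\varphi$ proves (7). ∎

## 4. Ensembles with prescribed level statistics

We now prove part (A). Since $\Delta_N$ is monotone, we may assume $j\le(\log N)^2$. We choose a large integer $M$, then a large integer $B$, then a small $\varepsilon$, and finally let $N\to\infty$.

### *4.1. Construction*

Divide the unfolded range $[N/M,\,N-N/M]$ into *cells* of length $M$. Group them into *windows* of $\nu=\lfloor\varepsilon^2j/(2M)\rfloor$ consecutive cells, ignoring an incomplete last window. Put

$$n_0=\nu M,\qquad r=\lfloor n_0/B^4\rfloor.$$

On the energy axis, each cell has length between $1$ and $C_M$.

Draw a Gaussian spectrum $x$, and let $n_c$ be the number of levels in cell $c$. Smoothing the indicator of the cell with a Poisson kernel of width $\sqrt M/\rho$ and using (3) gives $\mathbb E|n_c-M|\le C\sqrt M\log M$ for large $N$.

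Call a window *good* if $\sum_c|n_c-M|\le n_0/2$. The expected fraction of windows that are not good is $O(M^{-1/2}\log M)$. A good window contains $n$ levels, with $n_0/2\le n\le3n_0/2\le\varepsilon^2j$, and at least $\nu/2$ of its cells are occupied. Levels outside good windows will not move.

In each cell, place an independent copy of $\xi$ restricted to that cell. Add or remove as few points as possible to leave exactly $n_c$, and map these back to energies. This gives each level $x_i$ of a good window a *target* $t_i$ in the same cell.

In each good window, start at $u=(x_i)$ and solve

$$\dot u=-\Pi_u(u-t),\tag{18}$$

where $\Pi_u$ is the projection of $\mathbb R^n$ onto the orthogonal complement of the vectors $(u_i^q)_i$, $0\le q<r$. The first $r$ power sums are conserved, and in the Euclidean norm $\frac d{d\tau}|u-t|^2=-2|\dot u|^2$, where $\tau$ is the time. So $u$ stays in the ball $|u-t|^2\le C_Mn$.

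Every point of this ball has at least $r$ distinct entries. Indeed, at most $C_Mn/B^2$ indices have $|u_i-t_i|>B$. With fewer than $r$ distinct entries, the targets would occupy at most

$$C_Mn/B^2+(2B+2)r<\nu/2$$

cells, once $B$ is large in terms of $M$. This is impossible in a good window. In particular, (18) is a smooth equation on the ball.

Stop the flow when $|\dot u|\le1$ for the first time. Until then $\frac d{d\tau}|u-t|^2\le-2|\dot u|\le-2$. The stopping time is therefore finite, and $\Lambda\le C_Mn^{3/2}\le j^2$ for large $N$. Each level stays within $C_M\sqrt j$ of its starting point.

Let $x'$ be the resulting spectrum. The ensemble is $\operatorname{diag}(x')$, conjugated by an independent Haar-distributed matrix.

### *4.2. Distribution of the submatrices*

By (3), outside an event of probability at most $CNe^{-ch^2}$, we have $|s_x(E_0+ih)|\le2$ at the center $E_0$ of every window. Moving each level by at most $C_M\sqrt j$ changes this quantity by at most $C_M\sqrt j\,\operatorname{Im}s_x/h=o(1)$. We may therefore modify the good windows one after another, and apply the Proposition at each step with the origin moved to $E_0$.

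Here $b\le C_Mn_0$, so $b/r\le C_MB^4$. Choose $\varepsilon$ so small that $b\le\varepsilon h/2$ and $C\varepsilon b/r\le e^{-1}$. The distance between two invariant laws equals the distance between their spectral laws. Summing (7) over the windows and averaging, we obtain

$$\Delta_N(j)\le CN\big(e^{-\varepsilon^2j}+j^2e^{-r}+e^{-ch^2}\big).\tag{19}$$

For fixed $M,B,\varepsilon$, the number $r$ is of order $j$. Thus (19) decays faster than any power of $N$.

### *4.3. Level statistics*

For the independent copies of $\xi$, the law of large numbers gives (2) up to an error $O_f(1/M)$ from the cell boundaries and the spectral edges. Adding or removing one point changes the integral in (2) by $O_f(1)$. The expected number of such changes per cell is $o(M)$ as $M\to\infty$, by the bound on $n_c$ and the ergodic theorem for $\xi$. The windows that are not good form a small fraction. The targets therefore satisfy (2) up to a mean error that tends to zero as $M\to\infty$.

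It remains to compare the final levels with the targets. At the stopping time,

$$u_i-t_i=q(u_i)+e_i,\qquad\sum_ie_i^2\le1,\tag{20}$$

for a polynomial $q$ of degree less than $r$. Its low degree forces the displacement to be almost constant locally, as we now show.

Call $i$ *exceptional* if $|u_i-t_i|>B$ or $|e_i|>1/B$. A window has at most $C_Mn/B^2+B^2$ exceptional indices. Mark the following energies:

- the ends of the windows;
- $u_i$ and $t_i$, for every exceptional $i$;
- if $q$ is not constant, the points of its window at which $Bq$ is an integer and $|q|\le B+1$.

There are $O(B^2r)=O(n_0/B^2)$ marks of the last kind per window. Since $n_0\to\infty$, the total number of marks is at most $C_MN/B^2$ for large $N$.

Let $J$ be an interval between consecutive marks in a good window. There are two cases.

- If $|q|>B+1$ throughout $J$, then by (20) there is no level and no target in $J$ farther than $B$ from its ends.
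- Otherwise, $q$ stays within $1/B$ of a constant of modulus at most $B+1$. Except within $O(B)$ of the ends of $J$, the levels are then the targets translated by this constant, with errors at most $2/B$.

The density $\rho$ varies by $O_M(j/N)$ across a window, so the same description holds after unfolding. A translation affects the integral in (2) only at the ends of $J$, and $f$ is Lipschitz. The contributions of $J$ for the levels and for the targets therefore differ by $O_f(B)$, plus $O_f(1/B)$ per level. After summing over $J$ and dividing by $N$, the error is $O_{f,M}(1/B)$.

These estimates depend on $f$ only through its Lipschitz constant and the radius of its support. For each $m$ we can thus choose $M,B,\varepsilon$ and $N_m$ so that, for $N\ge N_m$, we have $\Delta_N(j)\le N^{-m}$, and the mean error in (2) is at most $1/m$ whenever those two quantities are at most $m$. Take $N_m$ increasing, and use the $m$-th choice for $N_m\le N<N_{m+1}$. This proves part (A). ∎

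## 5. The logarithmic lower bound

To prove part (B), we may take $j=\lceil C_0\log N\rceil$. Suppose that $\Delta_N(j)\le1-3\delta$ along a subsequence, with $\delta>0$. We shall deduce that $\Sigma^2(L)=O(\log L)$.

Couple $H$ with a Gaussian matrix $\tilde H$ so that the event $\Omega=\{H^{(j)}=\tilde H^{(j)}\}$ has probability at least $3\delta$. On $\Omega$ we have $H^{(t)}=\tilde H^{(t)}$ for all $t\ge j$. The plan is to extrapolate one statistic from these values of $t$ back to $t=0$.

### *5.1. The test statistic*

Put

$$n=\lceil c_1\log N\rceil,\qquad T=j+2n,\qquad\eta=C_2\log N,\qquad d=\lceil(\log N)/100\rceil.$$

Choose $c_1>0$ so small, in terms of $C_0$, that for large $N$

$$(eT/n)^{2n}\le N^{1/8}.\tag{21}$$

The constant $C_2$ will be large in terms of $C_0$ and $c_1$.

Call a spectrum $x$ *regular* if $\sum x_i^2\le4N^3$ and

$$\tfrac12\le|s_x(z)|\le2\qquad\text{for }|\operatorname{Re}z|\le3N/2,\quad\eta/4\le\operatorname{Im}z\le2\eta.\tag{22}$$

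On $\Omega$, outside an event of probability $o(1)$, the spectra $x$ of $H$ and $\tilde x$ of $\tilde H$ are both regular. Indeed, (3) and a union bound over a grid give $\big||s_{\tilde x}|-1\big|\le1/10$ in the region (22), and (4) gives $|s_x-s_{\tilde x}|\le8\pi j/\eta$ there. Also, given $x$, the nonnegative variable $\operatorname{tr}H^2-\operatorname{tr}(H^{(j)})^2$ has mean at most $(2j/N)\operatorname{tr}H^2$. So on $\Omega$, up to probability $o(1)$,

$$\operatorname{tr}H^2\le2\operatorname{tr}(H^{(j)})^2\le2\operatorname{tr}\tilde H^2\le4N^3.$$

Fix $L\ge1$, and define

$$\psi(z)=\frac1{(z-iL)^2}\left[1-\Big(\frac{iL-i\eta}{z-i\eta}\Big)^d\right]^2.$$

With $\omega=1/(100C_2)$, we have for real $z$

$$|\psi(z)-(z-iL)^{-2}|\le3e^{-\omega L}/(z^2+L^2).\tag{23}$$

The only pole of $\psi$ is at $i\eta$. On the circle $\mathcal C=\{|z-i\eta|=\eta/2\}$ we have $|\psi|+|\psi'|\le C4^d/\eta^2$, so the integral of $|\psi|+|\psi'|$ over $\mathcal C$ is at most $4^d$ for large $N$. For a spectrum $y$ of any size, put

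$$V_y(E)=\sum_a\psi(y_a-E)=\frac1{2\pi i}\oint_{\mathcal C}\psi(z)s_y(E+z)\,dz,\qquad\theta(y)=\frac1{2N}\int_{-N}^N|V_y(E)|^2dE.\tag{24}$$

Let $\theta_t(x)$ be the mean of $\theta(y)$ given $x$, where $y$ is the spectrum of $H^{(t)}$. Thus $\theta_0(x)=\theta(x)$.

### *5.2. Concentration*

Let $x$ be regular and $t\le T$. By (4), $|s_y|\le3$ in the region (22), so $|V_y(E)|\le4^d$ for $|E|\le N$. Cauchy's formula gives $\int_{\mathbb R}|\psi'|\le4^d$. Hence $|\partial\theta/\partial y_a|\le16^d/N$.

The gradient $\Theta$ of $\theta(y)$ with respect to $H$ is a function of $H^{(t)}$, bordered by zeros, and $\|\Theta\|\le16^d/N$. The gradient with respect to the conjugating group element is the commutator $[H,\Theta]$. Since $\Theta$ commutes with $H^{(t)}$, only the deleted rows and columns contribute to it. Thus

$$\mathbb E\big(\|[H,\Theta]\|_2^2\,\big|\,x\big)\le C\,\frac{256^d}{N^2}\,\frac tN\sum_ix_i^2\le CT\,256^d.$$

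Haar measure on $SO(N)$, $SU(N)$ and $Sp(N)$ satisfies the Poincaré inequality $\operatorname{Var}f\le(C/N)\,\mathbb E\|\nabla f\|_2^2$ [17]. The conditional variance of $\theta(y)$ is therefore at most $CT\,256^d/N\le N^{-0.9}$. Apply Chebyshev's inequality to both $H$ and $\tilde H$. On $\Omega$, up to probability $o(1)$,

$$|\theta_t(x)-\theta_t(\tilde x)|\le2N^{-1/4}\qquad\text{for }t=j,\dots,T.\tag{25}$$

### *5.3. Extrapolation in the number of deleted rows*

We claim that, for regular $x$, there is a polynomial in $t$ of degree at most $2n$ that is within $1/N$ of $\theta_t(x)$ for $t=0,1,\dots,T$.

Let $G$ be a standard Gaussian $t\times N$ matrix, and write

$$G(\operatorname{diag}(x)-z)^{-1}G^*=s_x(z)\,(I+\Xi(z)).$$

Fix $E\in[-N,N]$, and put $\varrho=\max_{z\in\mathcal C}\|\Xi(E+z)\|$. In the region (22), the matrix $(\operatorname{diag}(x)-z)^{-1}$ has operator norm $O(1/\eta)$ and Hilbert–Schmidt norm $O(\eta^{-1/2})$. Apply (6) to its real and imaginary parts, and then use Cauchy's formula on the circle $|z-i\eta|=3\eta/4$. This gives

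$$\mathbb E\varrho^{2n}\le(CT/\eta)^n.\tag{26}$$

If $\varrho<1$, the logarithmic derivative of (5) and an integration by parts in (24) give

$$V_y(E)=V_x(E)-\frac t{2\pi i}\oint_{\mathcal C}\psi\,\frac{s_x'}{s_x}\,dz+\frac1{2\pi i}\oint_{\mathcal C}\psi'\operatorname{tr}\log(I+\Xi)\,dz,\tag{27}$$

where $s_x$ and $\Xi$ are evaluated at $E+z$. For all $G$, let $V^{(n)}$ be the right-hand side of (27) with the logarithm replaced by its Taylor polynomial of degree $n$. Then

$$|V_y(E)-V^{(n)}|\le CT4^d(2\varrho)^n.$$

For $\varrho\le1/2$ this is the Taylor remainder. For $\varrho>1/2$ it follows by bounding the two terms separately.

Choose $C_2$ so large that (26) gives $\mathbb E(2\varrho)^{2n}\le N^{-4}$. Then $\mathbb E|V_y(E)|^2$ and $\mathbb E|V^{(n)}|^2$ differ by at most $1/N$.

Now expand the traces in $|V^{(n)}|^2$, counting a factor $t$ as a sum over one row index. This gives sums over at most $2n$ row indices of $G$. The rows are independent and identically distributed, so the mean of a summand depends only on which indices coincide. A pattern with $m$ distinct indices occurs $t(t-1)\cdots(t-m+1)$ times. Hence $\mathbb E|V^{(n)}|^2$ is a polynomial in $t$ of degree at most $2n$. Averaging over $E$ proves the claim.

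By (25), the difference of the polynomials for $x$ and $\tilde x$ is at most $3N^{-1/4}$ at the $2n+1$ integers $j,\dots,T$. The Lagrange coefficients for evaluation at $0$ have total modulus at most

$$\sum_{i=0}^{2n}\frac{T^{2n}}{i!\,(2n-i)!}=\frac{(2T)^{2n}}{(2n)!}\le(eT/n)^{2n}.$$

By (21), we conclude that on $\Omega$, up to probability $o(1)$,

$$|\theta(x)-\theta(\tilde x)|\le4N^{-1/8}.\tag{28}$$

### *5.4. Number variance*

In this subsection, $K$ denotes constants independent of $L$ and $N$. By (23),

$$|V_{\tilde x}(E)|\le|s_{\tilde x}'(E+iL)|+3e^{-\omega L}|s_{\tilde x}(E+iL)|/L.$$

Equation (3) and Cauchy's formula therefore give $\mathbb E\theta(\tilde x)\le KL^{-4}$ for large $N$. By Markov's inequality and (28),

$$\mathbb P\big(\theta(x)\le KL^{-4}\big)\ge\delta\tag{29}$$

for all large $N$ in the subsequence.

Pass to a further subsequence along which (2) holds almost surely, for rational $a,b$ and a countable convergence-determining family of functions $f$. Take $E$ uniform in $[-N,N]$. For almost every sample, the configuration $(x_i-E)$ then converges in law to $\xi/\rho$. Here $\rho\in[1/4,1/3]$ is distributed as $\rho(E)$ and is independent of $\xi$.

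Levels farther than $R$ from $E$ contribute at most $1/R$ to the mean over $E$ of $\sum_i|x_i-E-iL|^{-2}$. So the sums $\sum_i(x_i-E-iL)^{-2}$ and $\sum_i|x_i-E-iL|^{-2}$ converge jointly in law to

$$X_L=\sum_{p\in\xi}(p/\rho-iL)^{-2},\qquad Y_L=\sum_{p\in\xi}|p/\rho-iL|^{-2}.$$

Fatou's lemma, (23) and (29) now give $\mathbb E(|X_L|-3e^{-\omega L}Y_L)_+^2\le KL^{-4}$. Since $\xi$ has finite second moments, $\mathbb EY_L^2\le K$. Hence

$$\mathbb E|X_L|^2\le KL^{-4}\qquad\text{for all }L\ge1.\tag{30}$$

Let $S$ be the spectral measure of $\xi$, defined by $\operatorname{Var}\sum_{p\in\xi}f(p)=\int|\hat f|^2dS$. It is symmetric, and $\int_{|k|>1}k^{-2}dS<\infty$ [18]. By ergodicity it has no atom at zero.

The Fourier transform of $(p/\rho-iL)^{-2}$ has modulus $2\pi\rho^2|k|e^{-\rho L|k|}$ on one half-line. So (30) gives $S([1/L,2/L])\le KL^{-2}$. Summing over dyadic intervals, we get $S([-\kappa,\kappa])\le K\kappa^2$ for $\kappa\le1$. Therefore

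$$\Sigma^2(L)\le\int\min(L^2,4/k^2)\,dS(k)=O(\log L).$$

This contradicts the hypothesis and proves part (B). ∎

## 6. Summary and Conclusion

Superstatistics keeps basis invariance at the expense of the independence of the matrix elements. We have determined the least possible expense, measured by the number of rows and columns that must be deleted to recover the Gaussian ensemble in total variation. Any number that grows faster than $\log N$ allows all stationary ergodic local statistics of unit density. A number of order $\log N$ forces the number variance, when it is finite, to be $O(\log L)$. For Poisson, semi-Poisson and Berry–Robnik statistics the two bounds match.

The independence obtained here is approximate, with an error smaller than every power of $1/N$, and the level statistics are averaged over energy as in Eq. (2). The ensembles are constructed for the purpose and are not derived from a physical Hamiltonian. They show that an invariant ensemble can complete the transition from chaotic to regular level statistics while a block containing all but a fraction $O(j/N)$ of its elements remains indistinguishable from the standard theory.
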